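# Correlation governs the whole NTK spectrum at criticality: sharp depth thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combette, Pustelnik and Venaille showed that, on a fixed dataset, the neural tangent kernel (NTK) of an infinitely wide critical network becomes proportional to its output correlation as the depth $L$ grows. We prove that this relation holds in relative error, in every direction, and uniformly over datasets of $D$ points, however close the points are. For inputs of equal norm we find the exact order of the worst-case error. It is $D\log L/L$ for sine networks and $(D^2+\log L)/L$ for tanh networks. Consequently, the correlation predicts all NTK eigenvalues, and the entire training trajectory, on all such datasets if and only if $D=o(L/\log L)$ for sine and $D=o(\sqrt L)$ for tanh.

## 1. Research overview

**Context.** A very wide network learns each eigendirection of its NTK at a speed proportional to the eigenvalue [2]. For a bias-free multilayer perceptron at criticality, the central result of Combette, Pustelnik and Venaille [1] is

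$$
\Theta_L^{\alpha\beta}\xrightarrow[L\to\infty]{}\frac{1}{A\sigma_w^2}\,\rho_\infty^{\alpha\beta}\,\mathbf I_{n_{\rm out}} . \tag{1}
$$

Here the width is sent to infinity first, $\rho_\infty$ is the limiting correlation, and $A$ depends only on the activation.

*Focus on the spectrum –* The limit (1) is entrywise and concerns a fixed dataset. Training time depends on the smallest eigenvalues, which can be arbitrarily small, so even a rate in (1) would not say at which depth they are predicted correctly. The experiments of [1] show eigenvalue ratios near one throughout the spectrum, and that paper lists growing datasets as an open direction.

*Focus on depth –* The large-depth expansion of the variance and the diagonal case of (1) are in [3]. Hayou, Doucet and Rousseau [4] obtained an entrywise rate $\log L/L$ on the edge of chaos, towards a degenerate kernel; see also [5]. Finite-width corrections for orthogonal weights are studied in [6, 7].

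*Focus on power series –* On a sphere, neural kernels are built from compositions of probability generating functions [8, 9]. Murray et al. [10] give the NTK series and bound its coefficients for two-layer tanh networks. The associated function spaces at fixed depth are studied in [11, 12, 13], and the spectra of kernel matrices on clustered points in [14]. To our knowledge, no earlier work compares the two sides of (1) uniformly over datasets.

**Contribution.** We strengthen (1) in three ways.

1. We compute its first correction, and show that it holds as a two-sided matrix inequality with relative error $C_D\log L/L$. The inputs may have different norms and need not be separated.
2. On a sphere, we determine the sharp dependence on $D$ for two classes of activations, one containing sine and the other tanh.
3. We deduce a necessary and sufficient condition on $(D,L)$ for the correlation to govern the eigenvalues and the training dynamics.

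**Outline.**

- Section 2 fixes the setting and defines the relative error.
- Section 3 treats general activations and inputs (Theorem 1).
- Section 4 compares the two kernels degree by degree (Theorem 2).
- Section 5 derives the main result (Theorem 3) and the thresholds.
- Section 6 discusses their scope.

The technical proofs are in Appendices A–D.

## 2. Background and Preliminaries

### 2.1 Network architecture, initialization, and data-set

**Architecture.** We use the bias-free network of [1], at the critical value $\sigma_w=1/\phi'(0)$ and with $n_{\rm out}$ fixed. Rescaling the activation $\phi$ and the inputs, we may assume that $\sigma_w=1$ and that the first-layer covariance is $x\cdot y$. Our $\Theta_L$ then corresponds to $\sigma_w^2\Theta_L$ in (1).

**Activation function.** Let $Z$ be a standard Gaussian, and set

$$
\phi_m=\phi^{(m)}(0),\qquad V(a)=\mathbb E\,\phi(\sqrt aZ)^2,\qquad h_m(a)=\mathbb E\,\phi^{(m)}(\sqrt aZ).
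$$

We assume throughout:

**A1** – $\phi$ is smooth, and it and each of its derivatives are bounded. Moreover $\phi_0=\phi_2=0$, $\phi_1=1$ and $A:=-\phi_3>0$.

**A2** – $V(a)<a$ and $h_1(a)>0$ for all $a>0$.

A2 follows from hypotheses H2 and H4 of [1]. Our sharp results concern two classes of odd activations.

**Class S** – $\phi$ is odd and $\sup|\phi^{(m)}|\le C^m$ for all $m\geq1$. An example is $\sin$.

**Class T** – $\phi'(x)=\int_0^\infty\cos(\omega x)v(\omega)\,d\omega$, where $v$ is a probability density with $v(\omega)\asymp\omega^\gamma e^{-\tau\omega}$ on $[1,\infty)$, for some $\tau>0$ and $\gamma\in\mathbb R$. Examples are $\tanh$, with $v=\omega/\sinh(\pi\omega/2)$, and $\arctan$, with $v=e^{-\omega}$.

**Dataset.** A dataset is a family $X=(x^\alpha)_{\alpha\le D}$ of nonzero inputs in any dimension. Unless stated otherwise, the constants $c,C,L_0$ and those in $O(\cdot)$ and $\asymp$ depend only on $\phi$ and on the range of input norms.

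### 2.2 Correlation, Neural Tangent Kernel and relative error: definitions

At infinite width the NTK is $\Theta_L(x,y)\mathbf I_{n_{\rm out}}$, for Gaussian [2] and for orthogonal [15] weights. Here $K_1=\Theta_1=x\cdot y$ and

$$
K_{\ell+1}=\mathbb E[\phi(z)\phi(z')],\qquad \Theta_{\ell+1}=K_{\ell+1}+\mathbb E[\phi'(z)\phi'(z')]\,\Theta_\ell , \tag{2}
$$

where $(z,z')$ is centered Gaussian with the covariance that $K_\ell$ assigns to $(x,y)$. All our statements are about (2). We write

$$
a_\ell(x)=K_\ell(x,x),\qquad \rho_\ell(x,y)=\frac{K_\ell(x,y)}{\sqrt{a_\ell(x)a_\ell(y)}},\qquad \rho_\infty=\lim_\ell\rho_\ell .
$$

Bold symbols denote Gram matrices on $X$. The **relative error** $\varepsilon_L(X)$ is the least $\varepsilon\ge0$ such that

$$
(1-\varepsilon)\,\boldsymbol\rho_\infty\preceq A\boldsymbol\Theta_L\preceq(1+\varepsilon)\,\boldsymbol\rho_\infty .
$$

### 2.3 Aim of this work

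We want to determine $\varepsilon_L(X)$, because it controls learning. By the Courant–Fischer formula, each eigenvalue of $A\boldsymbol\Theta_L$ is within a factor $1\pm\varepsilon_L(X)$ of the corresponding eigenvalue of $\boldsymbol\rho_\infty$.

Under kernel gradient flow on the square loss, the residual at time $As$ is $e^{-sA\boldsymbol\Theta_L}$ times the initial one. If $\varepsilon=\varepsilon_L(X)<1$, then

$$
\sup_{s\ge0}\big\|e^{-sA\boldsymbol\Theta_L}-e^{-s\boldsymbol\rho_\infty}\big\|_{\rm op}\le\frac{\varepsilon}{2\sqrt{1-\varepsilon}} . \tag{3}
$$

To see this, put $M=\boldsymbol\rho_\infty$ and $M'=A\boldsymbol\Theta_L$. Then $|u^\top(M'-M)w|\le\varepsilon(1-\varepsilon)^{-1/2}|M'^{1/2}u|\,|M^{1/2}w|$. Insert this in Duhamel's formula, and use Cauchy–Schwarz together with $\int_0^\infty|M^{1/2}e^{-sM}w|^2ds\le|w|^2/2$ and its analogue for $M'$.

## 3. Relative convergence of the NTK for general inputs

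**An exact decomposition.** For fixed $x,y$, the correlation obeys $\rho_{\ell+1}=f_\ell(\rho_\ell)$, where $f_\ell$ depends on $a_\ell(x)$ and $a_\ell(y)$. By Price's theorem, $T_\ell=\Theta_\ell/\sqrt{a_\ell(x)a_\ell(y)}$ satisfies $T_{\ell+1}=\rho_{\ell+1}+f_\ell'(\rho_\ell)T_\ell$. Solving for $E_\ell=T_\ell-\ell\rho_\ell$ gives

$$
\Theta_L=\sqrt{a_L(x)a_L(y)}\,(L\rho_L+E_L),\qquad
E_L=\sum_{\ell=1}^{L-1}\ell\,\big(\rho_\ell f_\ell'(\rho_\ell)-\rho_{\ell+1}\big)\prod_{j=\ell+1}^{L-1}f_j'(\rho_j). \tag{4}
$$

**Theorem 1.** *Assume A1–A2 and fix $0<r_1\le r_2$. Let $B=\frac{\phi_5}{4A^2}-\frac7{12}$ and $L\geq 2$.*

*(i) Uniformly over inputs with norms in $[r_1,r_2]$,*

$$
A\Theta_L=\rho_\infty+\frac{\log L}{L}\Big(\frac13\rho_\infty^3+B\rho_\infty\Big)+O\Big(\frac1L\Big). \tag{5}
$$

*(ii) For every $D$ there is $C_D$ such that every dataset of at most $D$ such inputs satisfies $\varepsilon_L(X)\le C_D\log L/L$.*

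The proof is in Appendix A. It establishes (5) together with all its derivatives in $(x,y)$, and then uses polynomial interpolation to handle colliding points.

**A check.** For sine, $B=-1/3$, so the logarithmic term vanishes on the diagonal. There, (2) reads $1-\Theta_{\ell+1}=(1-a_{\ell+1})(1-\Theta_\ell)$, which indeed gives $1-\Theta_L=O(1/L)$.

## 4. Degree-by-degree comparison of the NTK and the correlation

From now on $\phi$ is in class S or T, and all inputs have norm $r$. The kernels are functions of $t=x\cdot y/r^2$, and Mehler's formula gives

$$
f_\ell(t)=\sum_{m\text{ odd}}p_{\ell,m}t^m,\qquad p_{\ell,m}=\frac{a_\ell^m\,h_m(a_\ell)^2}{m!\,a_{\ell+1}},\qquad\sum_mp_{\ell,m}=1 . \tag{6}
$$

Write $F[k]$ for the coefficient of $t^k$ in $F$. Only odd degrees occur. For odd $k$, let

$$
\mathcal R_L(k)=A\,\Theta_L[k]\,/\,\rho_\infty[k].
$$

**Theorem 2.** *The following hold for all odd $k$ and all $L\ge L_0$.*

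*(S) In class S, there are $R>1$ and $\kappa>0$ such that $\rho_\infty[k]\asymp k^{-1/2}R^{-k}$ and*

$$
-C\,\frac{k+\log L}{L}\le\mathcal R_L(k)-1\le C\,\frac{k\log L}{L}.
$$

*Moreover, $\mathcal R_L(k)-1\sim\kappa\,k\log L/L$ when $k\to\infty$ and $k/L\to0$.*

*(T) In class T, $\rho_\infty[k]\asymp k^{\gamma-3/2}e^{-(2\tau/r)\sqrt k}$ and, uniformly in $k$,*

$$
\mathcal R_L(k)=\Big(1+\frac kL\Big)\Big(1+O\Big(\frac{\log L}L\Big)\Big).
$$

The two parts are proved in Appendices B and C. In class S, high degrees are built up by many layers, and the cubic term of (5) is larger than $\rho_\infty$ by a factor of order $k$ at degree $k$. In class T, high degrees are created by the first layer, whose weights contribute the term $k/L$.

## 5. The depth needed to control all NTK eigenvalues

### 5.1 Which degrees a dataset can see

Let $e_\alpha=x^\alpha/r$ and $u\in\mathbb R^D$, and set

$$
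m_k=\sum_{\alpha,\beta}u_\alpha u_\beta(e_\alpha\cdot e_\beta)^k=\Big\|\sum_\alpha u_\alpha e_\alpha^{\otimes k}\Big\|^2 .
$$

If $u^\top\boldsymbol\rho_\infty u=0$, then $m_k=0$ for all odd $k$, so $u^\top\boldsymbol\Theta_Lu=0$. Otherwise $\nu_u(k)=\rho_\infty[k]m_k/(u^\top\boldsymbol\rho_\infty u)$ is a probability distribution on the odd integers, and

$$
\frac{A\,u^\top\boldsymbol\Theta_Lu}{u^\top\boldsymbol\rho_\infty u}=\sum_k\nu_u(k)\,\mathcal R_L(k). \tag{7}
$$

Put $q=1$ in class S and $q=2$ in class T. The next statement is proved in Appendix D.

**Proposition.**

*(i) For every dataset of $D$ points and every $u$, the mean of $\nu_u$ is at most $CD^q$.*

*(ii) If $|e_\alpha\cdot e_\beta|\le1-\delta$ for all $\alpha\ne\beta$, the mean is at most $C\delta^{-1}\log(2D)$.*

*(iii) Let $X_D$ consist of $D\ge2$ points on a great circle, with angular spacing $\frac12D^{-(q+1)/2}$. Then $\boldsymbol\rho_\infty$ is invertible, and $\nu_u(k\ge cD^q)\ge3/4$ for all nonzero $u$ in a subspace of dimension $\lfloor D/2\rfloor$.*

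### 5.2 Sharp order of the error

Let $\mathcal E_L(D)$ be the supremum of $\varepsilon_L(X)$ over all datasets of at most $D$ points of norm $r$, in all dimensions.

**Theorem 3.** *For $L\ge L_0$,*

$$
\boxed{\;\mathcal E_L(D)\asymp
\begin{cases}
\dfrac{D\log L}{L}&\text{in class S, for }2\le D\le L/\log L,\\[3mm]
\dfrac{D^2+\log L}{L}&\text{in class T, for all }D\ge2 .
\end{cases}\;}
$$

*The upper bounds hold for all $D$. For datasets separated as in part (ii) of the Proposition, they hold with $\delta^{-1}\log(2D)$ in place of $D$ and $D^2$ respectively.*

*Proof.* The upper bounds follow by inserting Theorem 2 in (7) and using parts (i) and (ii) of the Proposition.

For the lower bounds, start with two points. Since $\boldsymbol\rho_\infty$ has unit diagonal, $\varepsilon_L(X)$ bounds every entry of $A\boldsymbol\Theta_L-\boldsymbol\rho_\infty$ in absolute value. The continuous function $\rho_\infty(t)$ takes every value in $[-1,1]$, so we can choose $t$ with $\rho_\infty^3/3+B\rho_\infty\ne0$. Then (5) gives

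$$
\mathcal E_L(2)\ge c\log L/L. \tag{8}
$$

Now take $X=X_D$, and set

$$
(\Delta,\eta)=\Big(\frac{D\log L}L,\frac{D+\log L}L\Big)\ \text{ in class S},\qquad
(\Delta,\eta)=\Big(\frac{D^2}L,\frac{\log L}L\Big)\ \text{ in class T}.
$$

We claim that the quotient (7) is

$$
\ge1-C\eta\ \text{ for all }u\neq0,\qquad \ge1+c\Delta-C\eta\ \text{ on the subspace of part (iii)}. \tag{9}
$$

In class T this follows from $\mathcal R_L(k)\ge1+k/(2L)-C\eta$. Together with (8), it proves the lower bound.

In class S, assume $D_0\le D\le L/\log L$, with $D_0$ and $L_0$ large. The first bound in (9) follows from the lower bound on $\mathcal R_L$ and part (i). On the subspace, parts (i) and (iii) and Markov's inequality give $\nu_u([cD,CD])\ge1/2$. On this interval $\mathcal R_L(k)-1\ge\frac\kappa2k\log L/L$, and the other degrees contribute at least $-C\eta$. This proves (9).

Since $\eta/\Delta=1/\log L+1/D$ is small, we get $\mathcal E_L(D)\ge c\Delta/2$. The cases $2\le D<D_0$ follow from (8). ∎

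### 5.3 Eigenvalues and training dynamics

**Corollary.** *Let $(D_L)$ be a sequence of positive integers. The following are equivalent as $L\to\infty$, where (a)–(c) are uniform over datasets of at most $D_L$ points of norm $r$.*

*(a) $\varepsilon_L(X)\to0$.*

*(b) $\sup_{s\geq0}\|e^{-sA\boldsymbol\Theta_L}-e^{-s\boldsymbol\rho_\infty}\|_{\rm op}\to0$.*

*(c) $\lambda_i(A\boldsymbol\Theta_L)/\lambda_i(\boldsymbol\rho_\infty)\to1$, uniformly over the nonzero ordered eigenvalues.*

*(d) $D_L=o(L/\log L)$ in class S, or $D_L=o(\sqrt L)$ in class T.*

*Proof.* Theorem 3 gives (d)⇒(a), and (3) gives (a)⇒(b). Weyl's inequality at $s=1/\lambda_i(\boldsymbol\rho_\infty)$ gives (b)⇒(c).

Suppose (d) fails. Along a subsequence, choose $D\le D_L$ with $\Delta\to\Delta_0\in(0,1)$. Then $D\to\infty$ and $\eta\to0$. Apply (9) and the Courant–Fischer formula to $A\boldsymbol\rho_\infty^{-1/2}\boldsymbol\Theta_L\boldsymbol\rho_\infty^{-1/2}$ on $X_D$:

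$$
\prod_{i=1}^D\frac{\lambda_i(A\boldsymbol\Theta_L)}{\lambda_i(\boldsymbol\rho_\infty)}=\frac{\det (A\boldsymbol\Theta_L)}{\det\boldsymbol\rho_\infty}\ge\Big(1+\frac{c\Delta_0}2\Big)^{\lfloor D/2\rfloor}(1-o(1))^D .
$$

The $D$-th root stays above a constant larger than one, so (c) fails. ∎

## 6. Discussion

**Summary.** At criticality, the limiting correlation determines the learning speed in every direction, including the slowest, once $L\gg D\log D$ for sine or $L\gg D^2$ for tanh. Neither condition can be relaxed in the worst case.

**Key takeaways.** The constant in (1) depends only on the Taylor expansion of $\phi$ at the origin. The range of validity of (1) depends on the Fourier tail of $\phi'$. The worst-case datasets are clustered. When pairwise input correlations stay away from $\pm1$, it suffices that $\log D=o(L/\log L)$ for sine and $\log D=o(L)$ for tanh.

**Limitations and perspectives.** We work at infinite width and fixed output dimension. Our smoothness assumption is stronger than the one stated in [1]. For unequal norms, or for activations outside the two classes such as erf, only Theorem 1 applies, and its constant $C_D$ is not explicit.

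## Appendix A. General inputs: proof of Theorem 1

The kernels are rotation invariant, so we may work in dimension $\max(D,2)$. In this appendix, $O(\cdot)$ for a function of the inputs holds in every $C^n$ norm on $\{r_1/2\le|x|,|y|\le2r_2\}$. Constants may depend on $n$ and $D$.

**An iteration principle.** Let $v_\ell$ be smooth, with $v_{\ell+1}(\xi)=v_\ell(\xi)+G_\ell(\xi,v_\ell(\xi))$. Suppose that $G_\ell$ and each of its partial derivatives are bounded by a multiple of $\delta_\ell$ on the graph of $v_\ell$, where $\sum\delta_\ell<\infty$. Then $v_{\ell+1}-v_\ell=O(\delta_\ell)$.

Indeed, once the derivatives of order less than $n$ are bounded, the chain rule gives $\|v_{\ell+1}-v_\ell\|_{C^n}\le C\delta_\ell(1+\|v_\ell\|_{C^n})$. Gronwall's lemma completes the induction on $n$.

**The covariance map.** Let $\mathscr F(a,b,c)=\mathbb E[\phi(z)\phi(z')]$ for variances $a,b$ and covariance $c$. Price's theorem gives

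$$
\partial_a^i\partial_b^j\partial_c^m\mathscr F=2^{-i-j}\,\mathbb E[\phi^{(2i+m)}(z)\phi^{(2j+m)}(z')].
$$

These derivatives are continuous on the closed convex cone of covariances. By Whitney's extension theorem, $\mathscr F$ extends smoothly to $\mathbb R^3$. Up to terms of order four,

$$
\mathscr F=c\Big[1-\frac A2(a+b)+\frac{\phi_5}8(a^2+b^2)+\frac{A^2}4ab+\frac{A^2}6c^2\Big]. \tag{10}
$$

**Variance.** By (10), $V(a)=a-Aa^2+A^2(1+B)a^3+O(a^4)$. Hence $1/V(a)=1/a+A+H(a)$, with $H$ smooth and $H(a)=-A^2Ba+O(a^2)$.

By A2 and Dini's theorem, $a_\ell$ decreases uniformly to zero. Summing the recursion gives first $1/a_\ell\sim A\ell$, and then $|1/a_\ell-A\ell|\le C\log\ell$. The iteration principle now applies to $v_\ell=1/a_\ell-A\ell+AB\log\ell$, with

$$
G_\ell(v)=H\big((A\ell-AB\log\ell+v)^{-1}\big)+AB\log(1+1/\ell),\qquad\delta_\ell=\ell^{-2}\log(2\ell).
$$

It yields

$$
A\ell\,a_\ell=1+B\,\frac{\log\ell}\ell+O(1/\ell). \tag{11}
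$$

**Correlation and NTK.** Substitute $(a,b,c)=\epsilon(s^2,s'^2,ss'\rho)$ in (10). Then

$$
\frac{\mathscr F}{\sqrt{V(a)V(b)}}=\rho+\epsilon^2\Big(\frac{A^2}6s^2s'^2\rho^3+\lambda(s,s')\rho\Big)+\epsilon^3\Psi(\epsilon,s,s',\rho),
$$

where $\lambda$ and $\Psi$ are smooth for $s,s'>0$ and $\epsilon\geq0$. This expression is $f_\ell(\rho)$ when $\epsilon=1/\ell$, $s^2=\ell a_\ell(x)$ and $s'^2=\ell a_\ell(y)$. The iteration principle and (11) give

$$
\rho_\ell=\rho_\infty+O(1/\ell),\qquad f_\ell'(\rho_\ell)=1+O(\ell^{-2}),\qquad
\rho_\ell f_\ell'(\rho_\ell)-\rho_{\ell+1}=\frac{\rho_\infty^3}{3\ell^2}+O\Big(\frac{\log(2\ell)}{\ell^3}\Big).
$$

The products in (4) are therefore $1+O(1/\ell)$, and $E_L=\frac13\rho_\infty^3\log L+O(1)$. With (11), this proves (5) in every $C^n$ norm.

**A lower bound on the correlation kernel.** Mehler's formula reads

$$
K_{\ell+1}(x,y)=\sum_{m\geq0}\frac1{m!}\,h_m(a_\ell(x))\,h_m(a_\ell(y))\,K_\ell(x,y)^m .
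$$

Every term is a positive semidefinite kernel. Keeping only $m=1$ gives $\rho_{\ell+1}\succeq\Gamma_\ell(x)\Gamma_\ell(y)\rho_\ell$, where

$$
\Gamma_\ell=h_1(a_\ell)\sqrt{a_\ell/V(a_\ell)}=1+O(\ell^{-2}),\qquad\Gamma_\ell>0. \tag{12}
$$

Thus $\rho_\infty\succeq\Gamma(x)\Gamma(y)K_2$, where $\Gamma=a_2^{-1/2}\prod_{\ell\ge2}\Gamma_\ell$ is smooth, positive and radial.

**Interpolation.** Kergin interpolation is used in a similar way for Gaussian fields in [17]. Let $\Xi_L=(A\Theta_L-\rho_\infty)/(\Gamma(x)\Gamma(y))$. Multiply it in each variable by a radial cutoff equal to one on $[r_1,r_2]$. It then extends smoothly to $\mathbb B\times\mathbb B$, where $\mathbb B$ is the ball of radius $2r_2$, and $\Xi_L=O(\log L/L)$ there.

Given $u$, let $\mu=\sum_\alpha u_\alpha\Gamma(x^\alpha)\delta_{x^\alpha}$. If $\phi$ is odd, all kernels are odd in each variable, and we replace $\mu$ by its odd part. In both cases $\mu$ has at most $2D$ atoms. Let $|\mu|_*$ be its norm as a functional on the polynomials of degree less than $2D$, for a fixed norm on that space.

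For nodes $x_0,\dots,x_n\in\mathbb B$ and smooth $f$, the Kergin polynomial [16] is

$$
\sum_{j=0}^n\int_{\mathsf S_j}D^jf\Big(\sum_{i\le j}s_ix_i\Big)[x-x_0,\dots,x-x_{j-1}]\,ds,
$$

where $\mathsf S_j$ is the standard simplex of volume $1/j!$. It agrees with $f$ at the nodes, and its coefficients are at most $C\|f\|_{C^n}$. Hence $|\mu(f)|\le C|\mu|_*\|f\|_{C^{2D}}$. Applying this in each variable gives

$$
|u^\top(A\boldsymbol\Theta_L-\boldsymbol\rho_\infty)u|=\Big|\iint\Xi_L\,d\mu\,d\mu\Big|\le C|\mu|_*^2\,\frac{\log L}L .
$$

On the other hand, $u^\top\boldsymbol\rho_\infty u\ge\iint K_2\,d\mu\,d\mu=\mathbb E_w[\mu(\phi(w\cdot x))^2]$, with $w$ a standard Gaussian vector. It remains to bound this below by $c|\mu|_*^2$.

**Non-degeneracy.** Suppose no such $c>0$ exists, and take a minimizing sequence with $|\mu|_*=1$. It is bounded in $C^{2D}(\mathbb B)^*$. A subsequence converges weakly to a distribution $\mu$ with $|\mu|_*=1$, supported on finitely many nonzero points, and odd if $\phi$ is odd. By Fatou's lemma and continuity, $\mu(\phi(w\cdot x))=0$ for all $w$.

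Let $\psi$ be the odd or the even part of $\phi$, and suppose $\psi\neq0$. Fix $w$ not orthogonal to any point of the support. Let $\mu_w$ be the image of $|w\cdot x|^{1/2}\mu$ under $x\mapsto-\log|w\cdot x|$, with an extra factor $\operatorname{sgn}(w\cdot x)$ if $\psi$ is odd.

The identities $\mu(\psi(e^sw\cdot x))=0$ say that $\mu_w*\tilde\psi=0$, where $\tilde\psi(s)=e^{-s/2}\psi(e^s)$ is integrable and nonzero. So the Fourier transform of $\mu_w$, an entire function, vanishes on an interval. Hence $\mu_w=0$.

It follows that $\mu((w\cdot x)^k)=0$ for every $k$ with the parity of $\psi$ and for a dense set of $w$. Thus $\mu$ annihilates all polynomials of that parity. The odd part of $\phi$ is nonzero, and if the even part vanishes then $\mu$ is odd. So $\mu$ annihilates all polynomials, contradicting $|\mu|_*=1$. ∎

## Appendix B. The sine class: proof of Theorem 2(S)

We use the classical coordinate $z^{-2}$ near a parabolic fixed point, and singularity analysis [18]. The latter was applied to ReLU kernels in [12].

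**Normalization.** By (6) and (12), $p_{\ell,1}=\Gamma_\ell^2$. So $\pi_\ell=\prod_{j\ge\ell}p_{j,1}$ is positive and equals $1-O(1/\ell)$. Put $y_\ell=\pi_\ell\rho_\ell$. Then $y_{\ell+1}=g_\ell(y_\ell)$, where by (6) and (11)

$$
g_\ell(z)=\pi_{\ell+1}f_\ell(z/\pi_\ell)=z+s_\ell z^3+\cdots,\qquad s_\ell=\frac1{6\ell^2}+O\Big(\frac{\log(2\ell)}{\ell^3}\Big),\qquad 0\le g_\ell[m]\le\frac{(C/\ell)^{m-1}}{m!}.
$$

Each $y_\ell$ is entire, and its coefficients increase with $\ell$ to those of $y_\infty:=\rho_\infty$. Let $R\ge1$ be the radius of convergence of $\rho_\infty$. Fix a large $\ell_0$ with $s_\ell\ge1/(7\ell^2)$ for $\ell\ge\ell_0-1$.

**An a priori bound.** Suppose $t\ge0$, $\ell\ge\ell_0$ and $y_\ell(t)^2\ge14\ell$. Then $y_{2\ell}\ge y_\ell+y_\ell^3\sum_{j=\ell}^{2\ell-1}s_j\ge2y_\ell$. The hypothesis therefore holds again at $2\ell$, and $y_\ell(t)\to\infty$. Hence $R<\infty$, and positivity of the coefficients gives

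$$
|y_\ell(t)|^2\le14\ell\qquad(|t|\le R,\ \ell\ge\ell_0).
$$

Also $y_\ell(R)\to\infty$. Otherwise $y_\ell(R)\le M$ for all $\ell$, while $g_j(z)\le z+C_Mj^{-2}$ on $[0,M+2]$. Choose $\ell$ with $C_M\sum_{j\ge\ell}j^{-2}\le1$, and $t>R$ with $y_\ell(t)\le M+1$. Then $y_j(t)\le M+2$ for all $j\geq\ell$, contradicting the definition of $R$. Since $\rho_\infty(1)=1$, it follows that $R>1$.

**Estimates on the disc.** For $|z|^2\le14\ell$,

$$
g_\ell(z)/z=1+s_\ell z^2+O(|z|^4\ell^{-4}),\qquad g_\ell'(z)=1+3s_\ell z^2+O(|z|^4\ell^{-4}).
$$

In particular $g_\ell'(z)(z/g_\ell(z))^3=1+O(\ell^{-2})$. So, for $|t|\le R$ and $\ell_0\le\ell\le L$, with removable singularities filled in,

$$
y_{\ell+1}^{-2}-y_\ell^{-2}=O(\ell^{-2}),\qquad
\prod_{j=\ell}^{L-1}g_j'(y_j)=Q_{\ell,L}\Big(\frac{y_L}{y_\ell}\Big)^3,\quad Q_{\ell,L}=1+O(1/\ell). \tag{13}
$$

The products $Q_{\ell,L}$ converge uniformly on the closed disc as $L\to\infty$. Formula (4) becomes

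$$
\pi_LE_L=\sum_{\ell<L}\ell H_{\ell,L},\qquad H_{\ell,L}=\big(y_\ell g_\ell'(y_\ell)-y_{\ell+1}\big)\prod_{j=\ell+1}^{L-1}g_j'(y_j).
$$

For $\ell\ge\ell_0$, the first factor of $H_{\ell,L}$ is $2s_\ell y_{\ell+1}^3(1+O(1/\ell))$. By (13), we also have $(y_L/y_{\ell_0})^2=1+O(|y_L|^2)$. Thus, for $L\geq\ell_0$,

$$
H_{\ell,L}=2s_\ell\,y_L^3\,(1+O(1/\ell))\quad(\ell\ge\ell_0),\qquad H_{\ell,L}=O(1+|y_L|^3)\quad(\ell<\ell_0). \tag{14}
$$

In the open disc, this also holds for $L=\infty$.

**The singularity.** Write $\rho_\infty=G\circ y_{\ell_0}$, where $G=\lim_L g_L\circ\dots\circ g_{\ell_0}$. This series has nonnegative coefficients and converges for $|z|<y_{\ell_0}(R)$. Since $y_{\ell_0}[1]$ and $y_{\ell_0}[3]$ are positive, $|y_{\ell_0}(t)|<y_{\ell_0}(R)$ on the closed disc except at $\pm R$. So $\rho_\infty$ is analytic at all other boundary points.

Near $R$ in the closed disc, $y_\ell^{-2}$ converges uniformly by (13). The limit $W$ is continuous, equals $\rho_\infty^{-2}$ inside, and vanishes at $R$. Again by (13), $W'=-2Q_{\ell_0,\infty}\,y_{\ell_0}'/y_{\ell_0}^3$, which tends to some $-\lambda<0$ at $R$. Hence, as $t\to R$ in the disc,

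$$
\rho_\infty\sim(\lambda(R-t))^{-1/2},\qquad\rho_\infty'\sim\tfrac\lambda2\rho_\infty^3 .
$$

**Coefficients of the limit.** Let $\mathcal C_k$ be the circle $|t|=R(1-\frac1{2k})$. The integral of $|R^2-t^2|^{-3/2}$ over $\mathcal C_k$ is $O(\sqrt k)$. By Cauchy's formula, a function bounded by $M|R^2-t^2|^{-3/2}$ on $\mathcal C_k$ has $k$-th coefficient $O(Mk^{1/2}R^{-k})$. If it is $o(|R^2-t^2|^{-3/2})$ at $\pm R$ and bounded elsewhere, the coefficient is $o(k^{1/2}R^{-k})$.

The odd functions $t\rho_\infty'$ and $\frac{\lambda R}2\rho_\infty^3$ differ by such an error from the same positive multiple of $t(R^2-t^2)^{-3/2}$. So, along odd $k$,

$$
k\,\rho_\infty[k]\sim\tfrac{\lambda R}2\,\rho_\infty^3[k]\sim c\,k^{1/2}R^{-k}. \tag{15}
$$

All odd coefficients are positive, because $y_{\ell+1}-y_\ell-s_\ell y_\ell^3$ has nonnegative coefficients. Hence $\rho_\infty[k]\asymp k^{-1/2}R^{-k}$, and for odd $k$

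$$
|F|\le M(1+|\rho_\infty|^3)\text{ on }\mathcal C_k\quad\Longrightarrow\quad|F[k]|\le CMk\,\rho_\infty[k]. \tag{16}
$$

**Coefficients at finite depth.** We have $0\le H_{\ell,L}[k]\le H_{\ell,\infty}[k]$. So (14) and (16) give, for all odd $k$,

$$
0\le\pi_LE_L[k]\le Ck\log L\;\rho_\infty[k].
$$

Let $k\le L$. On $\mathcal C_k$ we have $|y_j|\le\rho_\infty(|t|)\le C\sqrt k$, and $y_{j+1}/y_j=\exp O(|y_j|^2/j^2)$ for $j\ge L$. Hence $|y_j|\asymp|\rho_\infty|$ for $j\ge L$, and $y_L=\rho_\infty(1+O(|\rho_\infty|^2/L))$. Using (14) and (16) once more,

$$
y_L[k]=\rho_\infty[k]\big(1-O(k/L)\big),\qquad
\pi_LE_L[k]=\frac{\log L}3\rho_\infty^3[k]+O\Big(k+\frac{k^2\log L}L\Big)\rho_\infty[k].
$$

The first estimate also holds for $k>L$, since $0\le y_L[k]\le\rho_\infty[k]$.

Finally, (4) and (11) give $A\Theta_L=(1+O(\log L/L))(y_L+\pi_LE_L/L)$, with a prefactor independent of $t$. Together with (15), these estimates prove Theorem 2(S) with $\kappa=2/(3\lambda R)$. ∎

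## Appendix C. The tanh class: proof of Theorem 2(T)

**One layer.** Let $\psi_j(s)=s^je^{-s^2/2}/\sqrt{j!}$, so that $\psi_j(s)^2$ is the probability that a Poisson variable of mean $s^2$ equals $j$. For odd $m=j+1$, (6) becomes

$$
p_{\ell,m}=\frac{a_\ell}{m\,a_{\ell+1}}\Big(\int_0^\infty\psi_j(\sqrt{a_\ell}\,\omega)\,v(\omega)\,d\omega\Big)^2>0 .
$$

The maximum of $\psi_j$ is $\psi_j(\sqrt j)\asymp j^{-1/4}$. The second derivative of $\log\psi_j$ is at most $-1$ everywhere, and at least $-2$ to the right of $\sqrt j$. So for fixed $\ell$ and large $j$, the integral is of order $j^{-1/4}v(\sqrt{j/a_\ell})$. With $\beta=\gamma-3/2$ and $\zeta_\ell=2\tau/\sqrt{a_\ell}$, we get

$$
p_{\ell,m}\asymp m^\beta e^{-\zeta_\ell\sqrt m}\qquad(m\text{ odd, constants depending on }\ell). \tag{17}
$$

We also need a bound uniform in $\ell$. For each $\Lambda>0$,

$$
\sum_{j\ge2}\psi_j(s)^2e^{\Lambda\sqrt j}\le C_\Lambda s^4e^{C_\Lambda s}.
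$$

This is clear for $s\le1$. For $s\ge1$, use $\sqrt j\le(s+j/s)/2$ and the Poisson generating function. Jensen's inequality and the exponential tail of $v$ then give

$$
\sum_{m\ge3}p_{\ell,m}e^{\Lambda\sqrt m}\le C_\Lambda\ell^{-2}\qquad\text{for all large }\ell . \tag{18}
$$

**Powers of a generating function.** For series without constant term, let $\|P\|_\zeta=\sup_{k\geq1}|P[k]|\,k^{-\beta}e^{\zeta\sqrt k}$. We have $\|PP_1\|_\zeta\le C\|P\|_\zeta\|P_1\|_\zeta$, because $\sqrt k-\sqrt{k-j}\le\sqrt j/2$ for $j\le k/2$. The next lemma is a stretched-exponential form of Kesten's bound, in the spirit of [19].

**Lemma.** *Let $P$ be a probability generating function with $P(0)=0$ and $\|P\|_\zeta\le M$. Then*

$$
\|P^m\|_\zeta\le C(M,\zeta,\beta)\;m^{|\beta|+2}\exp\big(\zeta\sqrt{mP'(1)}\big).
$$

*Proof.* Let $m\ge2$, and let $\xi$ have generating function $P$ and mean $\mu\geq1$. Let $S$ and $Y$ be the sum and the maximum of $m-1$ independent copies of $\xi$, and put $s_0=(m-1)\mu$. Singling out a largest summand gives

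$$
P^m[k]\le m\,\mathbb E\big[P[k-S];\,k-S\ge Y\big].
$$

On this event $k-S\ge k/m$, and by concavity

$$
\sqrt k-\sqrt{k-S}\le\sqrt{S+Y}-\sqrt Y\le\sqrt{s_0}+\frac{S-s_0}{2\sqrt{s_0+Y}} .
$$

With $\lambda_y=\zeta/(2\sqrt{s_0+y})$, it follows that

$$
\|P^m\|_\zeta\le Mm^{|\beta|+1}e^{\zeta\sqrt{s_0}}\;\mathbb E\,e^{\lambda_Y(S-s_0)} .
$$

If $\xi\le y$, then $\lambda_y\xi\le\zeta\sqrt\xi/2$. Therefore

$$
\mathbb E[e^{\lambda_y\xi};\xi\le y]\le1+\lambda_y\mu+\lambda_y^2\,\mathbb E[\xi^2e^{\zeta\sqrt\xi/2}]\le e^{\lambda_y\mu+C\lambda_y^2}.
$$

On $\{Y=y\}$, one copy equals $y$ and the others are at most $y$. Since $(m-1)\lambda_y^2\le\zeta^2/4$, we obtain

$$
\mathbb E[e^{\lambda_y(S-s_0)};Y=y]\le Cm\,P[y]\,e^{\zeta\sqrt y/2}.
$$

The sum over $y$ is at most $Cm$. ∎

**A bound uniform in depth.** Write $\|\cdot\|=\|\cdot\|_{\zeta_1}$ and $\mu_\ell=\rho_\ell'(1)=\prod_{j<\ell}f_j'(1)$. The $\mu_\ell$ are bounded, since $f_j'(1)=1+O(j^{-2})$. As $|\phi'|<1$ away from zero,

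$$
f_j'(1)=\frac{a_j}{a_{j+1}}\,\mathbb E\,\phi'(\sqrt{a_j}Z)^2<\frac{a_j}{a_{j+1}},\qquad\text{so}\qquad\zeta_1\sqrt{\mu_\ell}<\zeta_\ell\quad(\ell\ge2). \tag{19}
$$

By (17), $\rho_2=f_1$ has finite norm. Since $\rho_{\ell+1}=\sum_mp_{\ell,m}\rho_\ell^m$, the Lemma, (17) and (19) show inductively that every $\|\rho_\ell\|$ is finite.

Fix $\Lambda>\zeta_1\sup_\ell\sqrt{\mu_\ell}$, and define $G_{\ell_0}(t)=t$ and $G_{\ell+1}=f_\ell(G_\ell)$. Initially $\|G_{\ell_0}\|_\Lambda=e^\Lambda$. As long as $\|G_\ell\|_\Lambda\le e^\Lambda+1$, the mean $G_\ell'(1)$ is bounded, and the Lemma gives $\|G_\ell^m\|_\Lambda\le Ce^{C\sqrt m}$ with $C$ independent of $\ell_0$. Then (18) gives $\|G_{\ell+1}\|_\Lambda\le\|G_\ell\|_\Lambda+C\ell^{-2}$.

For $\ell_0$ large, the bound $e^\Lambda+1$ is therefore never exceeded. Since $\rho_L=G_L\circ\rho_{\ell_0}$, the Lemma and the choice of $\Lambda$ give

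$$
\|\rho_L\|\le\sum_mG_L[m]\,\|\rho_{\ell_0}^m\|\le C\qquad\text{for all }L\ge\ell_0 .
$$

**Conclusion.** Apply the Lemma again, using (18) for large $\ell$, and (17) and (19) for the finitely many others. We obtain

$$
\sum_{m\ge3}m\,p_{\ell,m}\big(\|\rho_\ell^{m-1}\|+\|\rho_\ell^m\|\big)\le C\ell^{-2}\qquad(\ell\ge2). \tag{20}
$$

As $1-p_{\ell,1}=O(\ell^{-2})$, this gives $\|\rho_L-\rho_\infty\|\le C/L$. In the other direction, $\rho_\infty[k]\ge p_{1,k}\prod_{j\ge2}p_{j,1}$. Hence, uniformly in odd $k$,

$$
\rho_\infty[k]\asymp k^\beta e^{-\zeta_1\sqrt k},\qquad\rho_L[k]=\rho_\infty[k](1+O(1/L)).
$$

By (20), for $j\ge2$, multiplication by $f_j'(\rho_j)$ has operator norm at most $1+Cj^{-2}$, and $\|\rho_jf_j'(\rho_j)-\rho_{j+1}\|\le Cj^{-2}$. So the terms $\ell\ge2$ of $E_L$ in (4) have total norm $O(\log L)$. The term $\ell=1$ equals $t\rho_L'-\rho_2\prod_{j=2}^{L-1}f_j'(\rho_j)$. Therefore

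$$
E_L[k]=k\,\rho_L[k]+O(\log L)\,\rho_\infty[k].
$$

Inserting this in (4) and using (11) proves Theorem 2(T). ∎

## Appendix D. Degrees seen by a dataset: proof of the Proposition

By Theorem 2, $ce^{-Ck^{1/q}}\le\rho_\infty[k]\le Ce^{-ck^{1/q}}$ for odd $k$.

**Part (i).** We prove a tensor version of Turán's power-sum estimates [20]. Symmetric tensors, with the symmetrized product, form a commutative algebra in which the Euclidean norm is submultiplicative on homogeneous elements. Put $P_k=\sum_\alpha u_\alpha e_\alpha^k$, so that $m_k=\|P_k\|^2$.

Let $n_0=2D^{q-1}$, $n=n_0D$ and $z_\alpha=e_\alpha^{n_0}$. Write an odd $k>n$ as $k=i+n_0J$, with $i<n_0$ odd and $J\ge D$. Newton's interpolation formula is the polynomial identity

$$
z_\alpha^J=\sum_{j=0}^{D-1}\mathsf h_{J-j}(z_1,\dots,z_{j+1})\prod_{l=1}^j(z_\alpha-z_l).
$$

Here $\mathsf h_{J-j}$ is the complete homogeneous polynomial, which has $\binom Jj$ monomials.

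Multiply by $u_\alpha e_\alpha^i$, expand each product into its $2^j$ terms, and sum over $\alpha$. Every resulting term is an element of norm at most one times some $P_{i+n_0j'}$ with $j'<D$. Hence

$$
\|P_k\|\le\sum_{j<D}2^j\binom Jj\max_{l<n,\ l\text{ odd}}\|P_l\|\le\Big(\frac{2ek}n\Big)^D\max_{l<n,\ l\text{ odd}}\|P_l\| .
$$

For odd $l<n$, we have $m_l\le u^\top\boldsymbol\rho_\infty u/\rho_\infty[l]\le e^{CD}u^\top\boldsymbol\rho_\infty u$. Writing $k=(xD)^q$, we get

$$
\nu_u(k)\le C\exp\big(-cxD+CD+2qD\log x\big).
$$

For $x$ above a constant $x_0$, this is at most $Ce^{-ck^{1/q}/2}$. So the mean of $\nu_u$ is at most $(x_0D)^q+C$.

**Part (ii).** Let $k_0=\lceil\delta^{-1}\log(2D)\rceil$. For $k\ge k_0$,

$$
\big|m_k-|u|^2\big|\le D(1-\delta)^k|u|^2\le|u|^2/2 .
$$

The mean of $\nu_u$ conditioned on $k\ge k_0$ is thus at most $3\sum_{k\ge k_0}k\rho_\infty[k]\big/\sum_{k\ge k_0}\rho_\infty[k]$. By the two-sided estimates of Theorem 2, this is at most $Ck_0$.

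**Part (iii).** Let $\vartheta=\frac12D^{-(q+1)/2}$, and place the points at angles $\alpha\vartheta$ for $0\le\alpha<D$. No two are parallel, so $m_k\to|u|^2$ and $\boldsymbol\rho_\infty$ is invertible.

If $S_k$ is a simple random walk, then $\cos^k\varphi=\mathbb E\,e^{\mathrm i\varphi S_k}$. Hence

$$
m_k=\mathbb E\,|U(e^{\mathrm i\vartheta S_k})|^2,\qquad U(z)=\sum_\alpha u_\alpha z^\alpha=\sum_{j<D}b_j(z-1)^j .
$$

Take the subspace on which $b_j=0$ for $j<D/2$, and normalize so that $\max_j|b_j|=1$.

*Low degrees.* Let $\epsilon\le1/4$ and $k\le\epsilon D^q$. Since $|e^{\mathrm i\varphi}-1|\le|\varphi|$ and $\mathbb ES_k^{2j}\le(2jk)^j$,

$$
\sqrt{m_k}\le\sum_{D/2\le j<D}(2jk\vartheta^2)^{j/2}\le2\epsilon^{D/4}.
$$

As $\sum_k\rho_\infty[k]=1$, these degrees contribute at most $4\epsilon^{D/2}$ to $u^\top\boldsymbol\rho_\infty u$.

*Total mass.* For $0\le l<D$, let $n_l=1+2l\lceil D^{(q-1)/2}\rceil$. Then $n_l\le4D^{(q+1)/2}$, so $\vartheta n_l\leq2$. The nodes $w_l=e^{\mathrm i\vartheta n_l}-1$ satisfy $|w_l|\le2$ and $|w_l-w_{l'}|\ge2|l-l'|/(\pi D)$. The coefficients of their Lagrange polynomials are therefore at most

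$$
\frac{(3\pi D/2)^{D-1}}{l!\,(D-1-l)!}\le e^{CD}.
$$

Since $\max_j|b_j|=1$, some $l$ has $|U(e^{\mathrm i\vartheta n_l})|\ge e^{-CD}$.

Take $k_1=8D^q+1$. Then $n_l\le k_1/2$ and $n_l^2/k_1\le2D$, so Stirling's formula gives $\mathbb P(S_{k_1}=n_l)\ge e^{-CD}$. Also $\rho_\infty[k_1]\ge e^{-CD}$. Thus $u^\top\boldsymbol\rho_\infty u\ge\rho_\infty[k_1]m_{k_1}\ge e^{-CD}$, with $C$ independent of $\epsilon$.

Combining the two bounds gives $\nu_u(k\le\epsilon D^q)\le4\epsilon^{D/2}e^{CD}$. For $\epsilon$ small enough, this is at most $1/4$ for all $D\ge2$. ∎
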